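\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\bar{\lambda}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}

\title{Minimax Rates for Both Loading Spaces of the\\ Forecast-driven Hierarchical Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forecast-driven hierarchical factor model of He, Huang and Yang describes a $P$-dimensional time series of length $T$ by two levels of factors, one more predictable than the other. Their main theorem asserts the rate $T^{-1/2}$ for both loading matrices when $P\asymp T$. This paper determines the minimax rate for each of the two loading spaces, up to constants. The rate is an explicit function of $P$, $T$, the two factor strengths, the autocorrelation gap, the cross-correlation, the error level and the angle between the spaces. The loadings need not be orthogonal, the ratio $P/T$ is arbitrary, and the errors may be dependent and non-stationary. The effect of the angle on one space changes according to whether the other level has one factor or several. We deduce a necessary and sufficient condition for the rate $T^{-1/2}$. It covers many models outside the original theorem, and it shows that the original claim must be corrected when the predictable factors are weak.
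\end{abstract}

\noindent{\it Keywords:} Hierarchical factor model; high dimensional time series; minimax rate; non-orthogonal loadings; weak factors.

\section{Introduction}

Death rates recorded by age form a time series with about as many coordinates as observations, and since \citet{LC} they have usually been forecast through a few factors. \citet{HHY} proposed a forecast-driven hierarchical factor model (FHFM) with two levels. The first level, with loading matrix $B$, carries most of the serial dependence. The second, with loading matrix $A$, is less predictable but has large variance. The two matrices are the age profiles of persistent and of transient changes in mortality, so each is of interest separately.

Theorem 1 of \citet{HHY} concerns $P\asymp T$ and factor autocovariances of orders $P^{1-\delta_1}$ and $P^{1-\delta_2}$, where $\delta_1<\delta_2$. It asserts that a two-step eigenanalysis estimates $B$ and $A$ at the rate $T^{-1/2}$. No lower bound is given. The assertion also needs further hypotheses. The two estimators are orthogonal by construction, although $B$ and $A$ need not be, and we show that no estimator attains $T^{-1/2}$ for $B$ when the first level is weak.

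The span of all loadings together is well understood; see \citet{LYB}, \citet{CZ} and \citet{BN}. Less is known about dividing this span between two levels. \citet{LY} treat orthogonal levels of different strengths. \citet{ZPYZ} remove orthogonality, but recover only a projection of the second space. \citet{GT} take the second level to be white noise. \citet{QWYZ} allow it to be serially dependent and concentrate on the first space. These papers give upper bounds. To our knowledge, the optimal rates for the two spaces have not been determined.

This paper determines them. Theorem \ref{thm1} bounds the errors of a tuning-free estimator of both spaces. Theorem \ref{thm2}, the main result, gives matching upper and lower bounds without logarithmic factors. It includes the regimes in which only one space, or neither, can be estimated. Three consequences are as follows.
\begin{enumerate}
\item For weakly dependent errors and uncorrelated levels, a fixed angle and a fixed autocorrelation gap allow each space to be estimated at the rate that would apply if the factors were observed. The bias that one level causes in principal components for the other can be removed.
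\item Suppose that $P\asymp T$ and that both levels have variance of order $P$. Then the fixed angle can be dropped. With one factor at each level, as in the mortality application of \citet{HHY}, the rate $T^{-1/2}$ is attainable with no condition on the angle. With more factors, it is attainable exactly when the angle is at least of order $T^{-1/4}$.
\item Suppose that $P\asymp T$, that the angle is fixed, and that the first level has variance and autocovariance of order $P^{1-\delta_1}$. Then the optimal rates are $P^{\delta_1/2}T^{-1/2}$ for $B$ and $T^{-1/2}$ for $A$, for every $\delta_1<1$.
\end{enumerate}

Section \ref{sec:model} describes the model and the estimator, and Section \ref{sec:rel} relates them to earlier methods. Section \ref{sec:asym} states the results and Section \ref{sec:con} concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_q(\cdot)$ for the $q$-th largest singular value, and $\sigma_{\min}(\cdot)$ for the smallest one, which may be zero. The symbols $\wedge$ and $\vee$ denote minimum and maximum, $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Let $\Pi_V$ be the orthogonal projection onto the column space of $V$. For matrices $V,Z$ of the same size and of full column rank, put $d(Z,V)=\|\Pi_Z-\Pi_V\|$. Since $d(Z,V)=\|(I-\Pi_V)\Pi_Z\|$,
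\begin{equation}\label{eq:dist}
\frac{\|(I-\Pi_V)Z\|}{\|Z\|}\le d(Z,V)\le\frac{\|(I-\Pi_V)Z\|}{\sigma_{\min}(Z)}.
\end{equation}
For orthonormal columns, $d(Z,V)$ is within a factor $\sqrt2$ of the minimum of $\|ZO-V\|$ over orthogonal $O$. It is therefore equivalent to the loss of \citet{HHY}.

\section{Model and Estimation}\label{sec:model}

\subsection{The Hierarchical Factor Model}

We observe
\begin{equation}\label{eq:model}
y_t=\mu+Bk_t^{(1)}+Ak_t^{(2)}+\varepsilon_t\in\mathbb{R}^P,\qquad t=1,\dots,T,
\end{equation}
where $\mu$ is an unknown mean and $k_t^{(j)}\in\mathbb{R}^{r_j}$. The numbers $r_1,r_2\ge1$ are fixed and known, and $r=r_1+r_2<P$. Write $U_1=B$, $U_2=A$, $U=(U_1,U_2)$ and $\Pi_j=\Pi_{U_j}$. Throughout, $j\in\{1,2\}$ is the level being estimated and $i=3-j$ is the other level.

The assumptions involve a fixed constant $K\ge1$ and parameters
\begin{equation}\label{eq:range}
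\lambda_1,\lambda_2>0,\quad 0<\Delta\le\tfrac1{20},\quad 0\le\eta\le1,\quad 0\le s\le\tfrac12,\quad 1\vee\frac PT\le\tau\le P,
\end{equation}
all of which may depend on $P$ and $T$. The parameters $\Delta$ and $s$ enter as lower bounds, so their upper limits in \eqref{eq:range} exclude no model.

\begin{assu}[Loadings]\label{a1}
$B^\top B=I_{r_1}$, $A^\top A=I_{r_2}$, and $s_*:=\sigma_{\min}(U)\ge s$.
\end{assu}

We have $s_*^2=1-\|B^\top A\|$, so $s_*$ is comparable to the smallest angle between the two spaces. The choice $s=0$ imposes no restriction. We also use $\omega_j=\|(I-\Pi_j)U_i\|$. Since $\omega_j^2\ge1-\|B^\top A\|^2=s_*^2(2-s_*^2)$, with equality when $r_i=1$,
\begin{equation}\label{eq:omega}
s_*\le\omega_j\le1,\qquad\text{and}\qquad\omega_j\le\sqrt2\,s_*\ \text{ if }r_i=1.
\end{equation}

\begin{assu}[Factor strengths]\label{a2}
The process $(k_t^{(1)},k_t^{(2)})$ is weakly stationary with mean zero. The eigenvalues of $\Sigma_j=\operatorname{var}(k_t^{(j)})$ lie in $[\lambda_j/K,K\lambda_j]$.
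\end{assu}

Let $x_t\in\mathbb{R}^r$ stack the standardized factors $\Sigma_j^{-1/2}k_t^{(j)}$, and let $R(\ell)=\E(x_{t+\ell}x_t^\top)$. Every $r\times r$ matrix $\Phi$ is partitioned into blocks $\Phi_{ab}$ according to the two levels, and we set
\[
\gap(\Phi)=\sigma_{\min}(\Phi_{11})-\|\Phi_{22}\|.
\]

\begin{assu}[Identification of the two levels]\label{a3}
$\gap(R(1))\ge\Delta$, $\|R_{21}(0)\|\vee\|R_{21}(1)\|\le\eta$, and $\|R_{12}(1)\|\le\eta+K\Delta$.
\end{assu}

The levels are thus distinguished by autocorrelation, and their autocovariances may have the same order. The last inequality allows the second level to help predict the first. Cross-correlations at longer lags need not be small.

\begin{assu}[Errors]\label{a4}
The matrix $\mathcal{E}=(\varepsilon_1,\dots,\varepsilon_T)$ is independent of the factors, $\E\|\mathcal{E}\|_F^2\le PT$, and $\E\|\mathcal{E}\|^2\le\tau T$.
\end{assu}

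The first bound fixes the unit of measurement, and $\tau$ measures the dependence among the errors. Independent Gaussian errors have $\tau\asymp1\vee(P/T)$. This remains valid after multiplying $\mathcal{E}$ on either side by a matrix of bounded norm, and it is the usual order for weakly dependent errors \citep{BN}. No stationarity and no higher moments of the errors are required.

\subsection{Estimation Approach}

\subsubsection*{The First Step}
We estimate the joint span of $B$ and $A$ by $r$ principal components. No attempt is made to separate the levels here, because eigenvectors of a symmetric matrix are orthogonal and the two loading spaces are not.

\subsubsection*{The Second Step}
We separate the levels inside the estimated span. Suppose that the projected series were exactly $Mx_t$, with $M=(M_1,M_2)$ invertible, and that $\eta=0$. Its lag-one regression matrix would be $MR(1)M^{-1}$, and $R(1)$ would be block upper triangular. The columns of $M_1$ would then span the invariant subspace for the $r_1$ eigenvalues of largest modulus. The covariance matrix $M_1M_1^\top+M_2M_2^\top$ would map the orthogonal complement of this subspace onto the span of $M_2$.

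The two steps use different halves of the sample. This controls the interaction between the estimated projection and the factors, which matters when $\lambda_1$ and $\lambda_2$ have different orders.

\subsection{Practical Algorithm}

\begin{algo}\label{alg}
Put $n=\lfloor T/2\rfloor$.
\begin{enumerate}
\item Let $\widehat V\in\mathbb{R}^{P\times r}$ contain the leading $r$ orthonormal eigenvectors of the sample covariance matrix of $y_1,\dots,y_n$.
\item Let $z_t=\widehat V^\top(y_{n+t}-\bar y)$ for $t=1,\dots,n$, where $\bar y$ is the mean of $y_{n+1},\dots,y_{2n}$. Compute
\[
\widehat\Gamma(\ell)=\frac1n\sum_{t=1}^{n-\ell}z_{t+\ell}z_t^\top\quad(\ell=0,1),\qquad\widehat\Phi=\widehat\Gamma(1)\widehat\Gamma(0)^{-1}.
\]
\item Let $\mathcal{V}_1\subset\mathbb{R}^r$ be the invariant subspace of $\widehat\Phi$ for its $r_1$ eigenvalues of largest modulus, and let $\mathcal{V}_2=\widehat\Gamma(0)\mathcal{V}_1^\perp$.
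\item For $j=1,2$, return an orthonormal basis $\widehat U_j$ of $\widehat V\mathcal{V}_j$.
\end{enumerate}
If a step is not well defined, return arbitrary bases.
\end{algo}

We write $\widehat U_j^{\rm pc}$ for the first $r_j$ columns of $\widehat V$. This is the static principal component estimator with $r_j$ factors.

\section{Relationship with Existing Methods}\label{sec:rel}

\subsection{Static PCA Method}

For a single level of strength $\lambda_j$, the benchmark error is $\sqrt{P/(T\lambda_j)}$; see \citet{CZ} and \citet{BN}. With two non-orthogonal levels, principal component analysis (PCA) is biased. For uncorrelated levels with $\lambda_1\gg\lambda_2$, Theorem 2 of \citet{QWYZ} gives the error $\sqrt{P/(T\lambda_1)}+\lambda_2/\lambda_1$ for the first space. Theorem \ref{thm2} below identifies when the second term can be reduced, and by how much.

\subsection{Dynamic PCA Method}

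The method of \citet{LYB} uses eigenvectors of products of autocovariance matrices. For $\lambda_1=P$ and $\lambda_2=P^{1-\delta}$, \citet{ZPYZ} obtain the error $T^{-1/2}+P^{-\delta/2}$ for the first space. Their second estimator converges to the span of $(I-\Pi_1)U_2$. The weighted version of \citet{QWYZ} also starts from principal components and a lagged regression. Their two-level theory targets the first space and assumes $\lambda_1\gtrsim\lambda_2$, whereas the second level of the FHFM may have the larger variance.

\citet{HHY} apply dynamic PCA and then static PCA to the residuals. Their estimators $\check B$ and $\check A$ are orthogonal to each other. Hence $\Pi_B\Pi_A=(\Pi_B-\Pi_{\check B})\Pi_A+\Pi_{\check B}(\Pi_A-\Pi_{\check A})$, and
\begin{equation}\label{eq:orth}
d(\check B,B)+d(\check A,A)\ge\|B^\top A\|.
\end{equation}
In their Examples 1--3 the loadings have independent uniform entries on $(0,1)$, and the right side tends to $3/4$. Theorem \ref{thm1} gives the rate $T^{-1/2}$ for both spaces in these examples.

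\subsection{Source Separation Methods}

The ingredients of Algorithm \ref{alg} are known. Eigenanalysis of an autocovariance matrix relative to the covariance matrix goes back to \citet{BT} and \citet{Tong}. Combined with PCA, it is the dynamic mode decomposition of \citet{Schmid}. The construction of $\mathcal{V}_2$ uses the idea behind the projected PCA of \citet{GT}.

The closest analysis of the second step is that of \citet{PN}. For mixtures without additive noise, with bounded strength ratio and well-conditioned loadings, they bound the error in terms of the ratio of the sample cross-correlation to the autocorrelation gap. That ratio also appears below. Angle-dependent minimax rates have been obtained for a different problem, the estimation of a subspace shared by several data matrices \citep{SYM}. What is new here is the sharp rate for each level of \eqref{eq:model}, jointly in all the parameters \eqref{eq:range}.

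\section{Asymptotic Properties}\label{sec:asym}

The bounds in this section hold for finite $P$ and $T$. They need one more assumption, which concerns only the $r$-dimensional process $x_t$.

\begin{assu}[Weak dependence of the factors]\label{a5}
For $m\in\{0,n\}$ and $\ell\in\{0,1\}$,
\[
\E\Big\|\frac1n\sum_{t=m+1}^{m+n-\ell}\{x_{t+\ell}x_t^\top-R(\ell)\}\Big\|^2\le\frac Kn,
\qquad
\E\Big(\sum_{t=1}^nc_t^\top x_{m+t}\Big)^2\le K.
\]
The second bound is required for all vectors $c_t$ with $\sum_t\|c_t\|^2\le1$ that are functions of $x_1,\dots,x_m$ (constants if $m=0$).
\end{assu}

\begin{remark}
Assumption \ref{a5} holds for $x_t=\sum_{l\ge0}\Psi_l\xi_{t-l}$ when the $\xi_t\in\mathbb{R}^r$ are i.i.d.\ and centred with bounded fourth moments, and $\sum_l(1+l)\|\Psi_l\|$ is bounded. The first inequality is the usual variance bound for sample autocovariances. For the second, split $x_{m+t}$ according to whether an innovation occurs after time $m$. The later part is independent of the $c_t$. The earlier parts have total mean square at most a constant times $\sum_ll\|\Psi_l\|^2$, and the Cauchy--Schwarz inequality applies. Causal ARMA factors are therefore covered.
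\end{remark}

Put
\[
\lambda=\lambda_1\wedge\lambda_2,\qquad\lb=\sqrt{\lambda_1\lambda_2},\qquad\gamma=T^{-1/2}+\eta,\qquad
\kappa=\frac1\Delta\Big(\gamma\lb+\frac{\tau}{s_*^2}\Big).
\]

\begin{thm}\label{thm1}
Let Assumptions \ref{a1}--\ref{a5} hold and let $\alpha\in(0,1)$. There are constants $c_0\in(0,1)$ and $C$, depending only on $(r,K,\alpha)$, with the following property. If $\kappa\le c_0\lambda$, then with probability at least $1-\alpha$ Algorithm \ref{alg} is well defined and
\begin{equation}\label{eq:thm1}
d(\widehat U_j,U_j)\le C\Big(\sqrt{\frac{P}{T\lambda_j}}+\frac{\omega_j\kappa}{\lambda_j}\Big),\qquad j=1,2.
\end{equation}
\end{thm}

\begin{remark}
Suppose that $T\lesssim P$, $\tau\asymp P/T$, $\eta\lesssim T^{-1/2}$, $\Delta\asymp s\asymp1$ and $P/T\ll\lambda_j\lesssim P$ for both levels. Then \eqref{eq:thm1} is of order $\sqrt{P/(T\lambda_j)}$ for both spaces. This is the rate of a regression on observed factors. The term $\lambda_2/\lambda_1$ of Section \ref{sec:rel} is absent, and either level may be the stronger one.
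\end{remark}

Let $\mathcal{P}$ be the class of all models \eqref{eq:model} that satisfy Assumptions \ref{a1}--\ref{a5} with given parameters \eqref{eq:range}. With the convention $1/0=\infty$, define
\[
\nu=\tau+\gamma\lb,\qquad
\chi_j=\begin{cases}
\dfrac{\tau}{s^2\Delta},&r_i\ge2,\\[3mm]
\dfrac{\tau}{s\Delta}\wedge\sqrt{\dfrac{\tau\lambda}{\Delta}},&r_i=1,
\end{cases}
\]
and
\begin{equation}\label{eq:psi}
\psi_j=1\wedge\bigg\{\sqrt{\frac{P}{T\lambda_j}}+\frac{\nu}{\lambda_j}+\frac{\lambda\wedge(\nu/\Delta+\chi_j)}{\lambda_j}\bigg\}.
\end{equation}

\begin{thm}\label{thm2}
Let $K\ge K_0$, where $K_0$ depends only on $r$, and let $\alpha\in(0,1)$. There are constants $c>0$, $C$ and $T_0$, depending only on $(r,K,\alpha)$, such that for all $T\ge T_0$, all $P>r$, all parameters in \eqref{eq:range} and $j=1,2$,
\[
\inf_{\widetilde U}\sup_{\mathcal{P}}\Pr\{d(\widetilde U,U_j)>C\psi_j\}\le\alpha,
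\qquad
\inf_{\widetilde U}\sup_{\mathcal{P}}\Pr\{d(\widetilde U,U_j)\ge c\psi_j\}\ge\frac14.
\]
The infima are over all estimators. Thus $\psi_1$ and $\psi_2$ are the minimax rates for the column spaces of $B$ and $A$.
\end{thm}

\begin{remark}
The first term in \eqref{eq:psi} is the classical one. The second comes from structure in the errors and from correlation between the levels. The third is the cost of separating the levels. Separation by variance costs $\lambda/\lambda_j$, and separation by autocorrelation costs $(\nu/\Delta+\chi_j)/\lambda_j$. No method improves on the better of the two.
\end{remark}

\begin{remark}
The upper bound is attained by $\widehat U_j$ or $\widehat U_j^{\rm pc}$, through an explicit choice that may use the parameters of the class. Often no choice is needed. Suppose that $\psi_1\vee\psi_2\to0$, and that either $s\asymp1$ or $r_1,r_2\ge2$. Then $\kappa=o(\lambda)$ and $\kappa/\lambda_j\lesssim\psi_j$, so Algorithm \ref{alg} attains both rates without tuning.
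\end{remark}

Since $\nu/\lambda\ge T^{-1/2}$, the larger of $\psi_1$ and $\psi_2$ is never below $T^{-1/2}$. The next result says when this best possible rate is reached.

\begin{cor}\label{cor1}
As $T\to\infty$, we have $\psi_1\vee\psi_2\lesssim T^{-1/2}$ if and only if
\[
\lambda_1\asymp\lambda_2\gtrsim P,\qquad\Delta\asymp1,\qquad\eta\lesssim T^{-1/2},\qquad\chi_1\vee\chi_2\lesssim\lambda T^{-1/2}.
\]
When $\lambda\asymp P\asymp T$ and $\tau\asymp\Delta\asymp1$, the last condition always holds if $r_1=r_2=1$, even for $s=0$. For all other $(r_1,r_2)$ it is equivalent to $s\gtrsim T^{-1/4}$.
\end{cor}

We next specialize to the scaling of \citet{HHY}. The second level has variance of order $P$, as in their proof, and autocovariance of order $P^{1-\delta_2}$. Let the first level have variance of order $P^{1-\delta_0}$ and autocovariance of order $P^{1-\delta_1}$, where $0\le\delta_0\le\delta_1<\delta_2\le1$. The autocorrelation gap is then of order $P^{\delta_0-\delta_1}$.

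\begin{cor}\label{cor2}
Let $P\asymp T$, $\tau\asymp s\asymp1$, $\lambda_1=P^{1-\delta_0}$, $\lambda_2=P$ and $\Delta\asymp P^{\delta_0-\delta_1}$.
\begin{enumerate}
\item If $\eta\lesssim T^{-1/2}$, then $\psi_1\asymp1\wedge(P^{\delta_1-\delta_0/2}T^{-1/2})$ and $\psi_2\asymp T^{-1/2}+P^{-\delta_0}\psi_1$. For $\delta_0=\delta_1$ these rates are $P^{\delta_1/2}T^{-1/2}$ and $T^{-1/2}$.
\item If $\delta_0=\delta_1$ and $\eta\lb\asymp P^{1-\delta_2/2}$, the size of cross-covariance allowed by Assumption 6 of \citet{HHY}, then $\psi_1\asymp1\wedge P^{\delta_1-\delta_2/2}$ and $\psi_2\asymp P^{-\delta_2/2}$.
\end{enumerate}
\end{cor}

\begin{remark}
The lower bound $1\wedge\sqrt{P/(T\lambda_1)}$ is proved with orthogonal loadings, independent Gaussian errors and any fixed law of the factors. In particular, it applies when $k_t^{(1)}$ is $P^{(1-\delta_1)/2}$ times a fixed autoregression. For $\delta_1>0$ it contradicts the rate for $B$ in Theorem 1 of \citet{HHY}. The proof there omits the sample cross-products of factors and errors. This point and \eqref{eq:orth} concern loading estimation, and do not affect the empirical forecast comparisons of that paper.
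\end{remark}

\section{Conclusion}\label{sec:con}

We have found the minimax rate for each loading space of the FHFM. Principal components followed by a lag-one regression attain it when the levels can be separated by their dynamics, and principal components alone attain it otherwise. The result also gives the exact range in which the rate $T^{-1/2}$ is possible.

The numbers of factors were taken to be fixed and known, and we did not seek sharp constants or adaptation across all regimes. When $P\gg T$, Assumption \ref{a4} admits errors with a covariance eigenvalue of order $P/T$. The terms involving $\tau$ may then be smaller over narrower classes of errors.

\begin{thebibliography}{99}
\bibitem[Bai and Ng(2023)]{BN} Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235, 1893--1916.
\bibitem[Box and Tiao(1977)]{BT} Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. \emph{Biometrika} 64, 355--365.
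\bibitem[Cai and Zhang(2018)]{CZ} Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Annals of Statistics} 46, 60--89.
\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.
\bibitem[Gao and Tsay(2022)]{GT} Gao, Z. and Tsay, R. S. (2022). Modeling high-dimensional time series: a factor model with dynamically dependent factors and diverging eigenvalues. \emph{Journal of the American Statistical Association} 117, 1398--1414.
\bibitem[He et~al.(2021)]{HHY} He, L., Huang, F. and Yang, Y. (2021). A forecast-driven hierarchical factor model with application to mortality data. arXiv:2102.04123.
\bibitem[Lam and Yao(2012)]{LY} Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. \emph{Annals of Statistics} 40, 694--726.
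\bibitem[Lam et~al.(2011)]{LYB} Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. \emph{Biometrika} 98, 901--918.
\bibitem[Lee and Carter(1992)]{LC} Lee, R. D. and Carter, L. R. (1992). Modeling and forecasting U.S. mortality. \emph{Journal of the American Statistical Association} 87, 659--671.
\bibitem[Prasadan and Nadakuditi(2020)]{PN} Prasadan, A. and Nadakuditi, R. R. (2020). Time series source separation using dynamic mode decomposition. \emph{SIAM Journal on Applied Dynamical Systems} 19, 1160--1199.
\bibitem[Qiao et~al.(2025)]{QWYZ} Qiao, X., Wang, Z., Yao, Q. and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.
\bibitem[Schmid(2010)]{Schmid} Schmid, P. J. (2010). Dynamic mode decomposition of numerical and experimental data. \emph{Journal of Fluid Mechanics} 656, 5--28.
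\bibitem[Song et~al.(2026)]{SYM} Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.
\bibitem[Stewart(1973)]{Stewart} Stewart, G. W. (1973). Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Review} 15, 727--764.
\bibitem[Tong et~al.(1991)]{Tong} Tong, L., Liu, R., Soon, V. C. and Huang, Y.-F. (1991). Indeterminacy and identifiability of blind identification. \emph{IEEE Transactions on Circuits and Systems} 38, 499--509.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Zhang et~al.(2024)]{ZPYZ} Zhang, B., Pan, G., Yao, Q. and Zhou, W. (2024). Factor modeling for clustering high-dimensional time series. \emph{Journal of the American Statistical Association} 119, 1252--1263.
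\end{thebibliography}

\appendix
\section{Appendix: Proof of Theorems}

Implied constants depend only on $(r,K,\alpha)$. In the proof of Theorem \ref{thm1} they do not depend on $c_0$, and in the proof of Lemma \ref{lem:two} they do not depend on $c_1$.

For the upper bounds, let $\Sigma=\diag(\Sigma_1,\Sigma_2)$, $L=(L_1,L_2)=U\Sigma^{1/2}$ and $H=I_n-n^{-1}\mathbf{1}\mathbf{1}^\top$. Put $Y=n^{-1/2}(y_1,\dots,y_n)H$, and define $X$ and $E$ in the same way from $x_t$ and $\varepsilon_t$. Let $Y',X',E'$ be the corresponding matrices for $t=n+1,\dots,2n$. Then
\[
Y=LX+E=L_1X_1+L_2X_2+E,\qquad Y'=LX'+E',
\]
where $X_1,X_2$ are the row blocks of $X$. Let $S_0=I_n$, and let $S_1$ have ones on the first subdiagonal and zeros elsewhere. The columns of $\widehat V$ are leading left singular vectors of $Y$, and $\widehat\Gamma(\ell)=\widehat V^\top Y'S_\ell Y'^\top\widehat V$.

For the lower bounds, fix $j$ and call $h$ \emph{unattainable} if every estimator satisfies $\sup_{\mathcal{P}}\Pr\{d(\widetilde U,U_j)\ge h\}\ge1/4$. We use the methods of Le Cam and Assouad \citep[Chapter 2]{Tsy}. In a test between two laws, the two error probabilities sum to at least $1-{\rm TV}$, and Pinsker's inequality gives ${\rm TV}\le\sqrt{{\rm KL}/2}$. Here TV is total variation distance and KL is Kullback--Leibler divergence. In particular, $h$ is unattainable if two models in $\mathcal{P}$ have ${\rm TV}\le1/2$ and their $j$-th loading spaces are at distance at least $2h$. Spectral densities are normalized so that standard white noise has density $I$.

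\subsection*{Useful Lemmas}

Lemmas \ref{lem:inv}--\ref{lem:pca} serve the upper bounds and Lemmas \ref{lem:hide}--\ref{lem:rot} the lower bounds. The first is a version of the invariant subspace theorem of \citet{Stewart}.

\begin{lem}\label{lem:inv}
Let $g=\gap(\Phi)>0$ and $8\|\Phi_{12}\|\|\Phi_{21}\|\le g^2$. Then $r_1$ eigenvalues of $\Phi$ have strictly larger modulus than the others. Their invariant subspace is spanned by $\binom{I}{Q}$ for a matrix $Q$ with $\|Q\|\le2\|\Phi_{21}\|/g$.
\end{lem}

\begin{proof}
The operator $\mathcal{S}Q=Q\Phi_{11}-\Phi_{22}Q$ satisfies $\|\mathcal{S}Q\|\ge g\|Q\|$. Put $\varrho=2\|\Phi_{21}\|/g$, so that $\varrho\|\Phi_{12}\|\le g/4$. The continuous map $Q\mapsto\mathcal{S}^{-1}(\Phi_{21}-Q\Phi_{12}Q)$ sends the ball $\|Q\|\le\varrho$ into itself, and so has a fixed point. For this $Q$,
\[
\begin{pmatrix}I&0\\-Q&I\end{pmatrix}\Phi\begin{pmatrix}I&0\\Q&I\end{pmatrix}
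=\begin{pmatrix}\Phi_{11}+\Phi_{12}Q&\Phi_{12}\\0&\Phi_{22}-Q\Phi_{12}\end{pmatrix}.
\]
The eigenvalues of the first diagonal block have modulus at least $\sigma_{\min}(\Phi_{11})-g/4$. Those of the second have modulus at most $\|\Phi_{22}\|+g/4$.
\end{proof}

\begin{lem}\label{lem:event}
There is an event $\mathcal{G}$ of probability at least $1-\alpha$ on which
\begin{gather}
\|XX^\top-R(0)\|\lesssim T^{-1/2},\qquad\|X'S_\ell X'^\top-R(\ell)\|\lesssim T^{-1/2}\quad(\ell=0,1),\label{g1}\\
\|E\|+\|E'\|\lesssim\sqrt\tau,\qquad\|EX^\top\|\lesssim\sqrt{P/T},\label{g2}\\
\|\widehat V^\top E'SX'^\top\|\lesssim\sqrt{\tau/T}\qquad(S=S_0,S_1,S_1^\top).\label{g3}
\end{gather}
\end{lem}

\begin{proof}
By Markov's inequality it suffices to prove each bound in mean or in mean square. For either half of the sample, let $X^\circ$ be the factor matrix before multiplication by $H$, and let $\bar x$ be the sample mean. Then $\E\|X^\circ\|_F^2=r$ and $\|X^\circ H-X^\circ\|=\|\bar x\|$. Assumption \ref{a5} gives $\E\|\bar x\|^2\le rK/n$. Centring therefore changes $X^\circ S_\ell X^{\circ\top}$ by at most $2\|\bar x\|\|X^\circ\|$, which has mean $O(n^{-1/2})$. Now \eqref{g1} follows from Assumption \ref{a5} and $\|R(\ell)\|\le2$.

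The first part of \eqref{g2} follows from Assumption \ref{a4}. For the second, condition on the errors and apply Assumption \ref{a5} with $m=0$ to each entry of $EX^\top$. This gives $\E\|EX^\top\|_F^2\le rK\,\E\|E\|_F^2/n\lesssim P/T$.

Given the errors, each row of $\widehat V^\top E'SH$ is a function of $x_1,\dots,x_n$ with norm at most $\|E'\|$. Assumption \ref{a5} with $m=n$ gives $\E\|\widehat V^\top E'SX'^\top\|_F^2\le r^2K\,\E\|E'\|^2/n\lesssim\tau/T$.
\end{proof}

\begin{lem}\label{lem:pca}
Let $q\le r$, and let $\widehat\Pi$ and $\widehat\Pi^*$ be the projections onto the leading $q$ left and right singular vectors of $Y$. On $\mathcal{G}$, for $T\ge T_0(r,K,\alpha)$,
\begin{equation}\label{eq:proj}
\|(I-\widehat\Pi)L_j\|\lesssim\sigma_{q+1}(Y)\|X_j(I-\widehat\Pi^*)\|+\sqrt{P/T}+\gamma\|(I-\widehat\Pi)L_i\|.
\end{equation}
Moreover, $\sigma_{r_j+1}(Y)\lesssim\sqrt{\lambda_i}+\sqrt\tau$ and
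\begin{equation}\label{eq:pc}
d(\widehat U_j^{\rm pc},U_j)\lesssim\sqrt{\frac P{T\lambda_j}}+\frac{\gamma\lb+\sigma_{r_j+1}(Y)(\sqrt\lambda+\sqrt\tau)}{\lambda_j}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{g1}, the eigenvalues of $X_1X_1^\top$ and $X_2X_2^\top$ lie in $[1/2,2]$, and $\|X_iX_j^\top\|\lesssim\gamma$. The matrix $(I-\widehat\Pi)Y=Y(I-\widehat\Pi^*)$ has norm $\sigma_{q+1}(Y)$. Thus \eqref{eq:proj} follows from \eqref{g2} and the identity
\[
(I-\widehat\Pi)L_jX_jX_j^\top=(I-\widehat\Pi)\{Y(I-\widehat\Pi^*)X_j^\top-EX_j^\top-L_iX_iX_j^\top\}.
\]

Now take $q=r_j$. Since $L_jX_j$ has rank $r_j$, we have $\sigma_{r_j+1}(Y)\le\|L_iX_i+E\|\lesssim\sqrt{\lambda_i}+\sqrt\tau$. We claim that
\[
\|X_j(I-\widehat\Pi^*)\|\lesssim(\sqrt\lambda+\sqrt\tau)/\sqrt{\lambda_j}.
\]
If $\lambda_j=\lambda$, this follows from $\|X_j\|\le\sqrt2$. If $\lambda_i=\lambda$, it follows from $\|L_jX_j(I-\widehat\Pi^*)\|\le2\|L_iX_i+E\|$. Substitute the claim and $\|L_i\|\lesssim\sqrt{\lambda_i}$ into \eqref{eq:proj}, and apply \eqref{eq:dist} with $Z=L_j$.
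\end{proof}

\begin{lem}\label{lem:hide}
Let two centred stationary Gaussian signals in $\mathbb{R}^P$ have real spectral densities $F$ and $F'$. Suppose that, at every frequency, $F-F'$ has norm at most $\tau/4$ and range in one fixed plane. Then errors satisfying Assumption \ref{a4} can be added to the two signals so that the sums have the same law.
\end{lem}

\begin{proof}
Let $\Pi$ project onto the plane. Take Gaussian errors, independent of the signals, with spectral densities $\tau\Pi/4$ and $\tau\Pi/4+F-F'$. Both densities are nonnegative definite with trace at most $\tau$. Hence $\E\|\mathcal{E}\|^2\le\E\|\mathcal{E}\|_F^2\le\tau T\le PT$. The two sums have the same spectral density.
\end{proof}

In the next two lemmas, $D=\diag(\lambda_1^{1/2}I_{r_1},\lambda_2^{1/2}I_{r_2})$. The matrix $U=(U_1,U_2)$ is any pair of blocks with orthonormal columns such that $s_*\ge2s$ and $s_*>0$.

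\begin{lem}\label{lem:two}
There is $c_1=c_1(r)>0$ such that the following holds for $K\ge K_0(r)$. Let $R$ and $R'$ be symmetric and block diagonal, with $\|R\|\le5\Delta$ and $\gap(R)\ge3\Delta$. Let $G$ be an $r\times r$ matrix, and assume
\begin{equation}\label{eq:small}
\|G-I\|\le c_1,\qquad\|DGD^{-1}-I\|\le c_1,\qquad\|R'-R\|\le c_1\Delta.
\end{equation}
Put $N_0=GG^\top-I$ and $N_1=GR'G^\top-R$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\|N_0\|+\|N_1\|\le c_1\gamma$;
\item[(b)] $N_0=0$, $N_1$ has rank one, and $\|UDN_1DU^\top\|\le\tau/8$.
\end{enumerate}
Then $h=\frac14\sqrt{\lambda_i/\lambda_j}\,\|(I-\Pi_j)U_iG_{ij}\|$ is unattainable.
\end{lem}

\begin{proof}
Let $x_t$ and $x_t'$ be centred Gaussian processes with spectral densities $I+2R\cos\vartheta$ and $I+2R'\cos\vartheta$. Both are positive definite because $\Delta\le1/20$, and the first is at least $I/2$.

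Every standardized factor process in this proof is stationary, Gaussian and 1-dependent. Such a process satisfies Assumption \ref{a5} with a constant $K_0(r)\ge2$. Indeed, the summands in the first inequality are 2-dependent with bounded variances. In the second, $\E(c_1^\top x_{m+1})^2\le r$ for the term $t=1$, and the factors at times $m+2,\dots,m+n$ are independent of the coefficients and have a covariance matrix of bounded norm.

The signal $UDx_t$ satisfies the assumptions on loadings and factors, with loadings $U$. Consider the second signal
\[
UDGx_t'=\bar UDx_t',\qquad\bar U=(\bar U_1,\bar U_2)=UDGD^{-1}.
\]
Take polar decompositions $\bar U_a=U_a'J_a$, $a=1,2$. Since $\|U\|\le\sqrt2$, we have $\|J_a-I\|\le\sqrt2c_1$ and
\[
\sigma_{\min}(U_1',U_2')\ge\frac{(1-c_1)s_*}{1+\sqrt2c_1}\ge s.
\]
With loadings $U_a'$, the factors have covariance matrices $\lambda_aJ_a^2$, and their standardized version is $x_t'$. Also $\gap(R')\ge\Delta$. So the second signal satisfies the same assumptions. Since $\|\bar U_j\|\le2$ and $(I-\Pi_j)\bar U_j=\sqrt{\lambda_i/\lambda_j}(I-\Pi_j)U_iG_{ij}$, inequality \eqref{eq:dist} gives $d(U_j',U_j)\ge2h$. It remains to find models with these loadings and ${\rm TV}\le1/2$.

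Under (b), the spectral densities of the two signals differ by $2UDN_1DU^\top\cos\vartheta$. Lemma \ref{lem:hide} makes the two observed laws equal.

Under (a) with $\eta\le T^{-1/2}$, take zero errors. The spectral densities of $x_t$ and $Gx_t'$ differ by $N_0+2N_1\cos\vartheta$, which has norm at most $4c_1T^{-1/2}$. The covariance matrices $\Omega,\Omega'$ of $T$ consecutive values therefore satisfy $\|\Omega^{-1/2}\Omega'\Omega^{-1/2}-I\|\le8c_1T^{-1/2}$. These matrices have order $rT$, and $u-\log(1+u)\le u^2$ for $|u|\le1/2$. Hence ${\rm KL}\le32rc_1^2$, and ${\rm TV}\le1/2$ for small $c_1$.

Under (a) with $\eta>T^{-1/2}$, again take zero errors. The second signal can also be written with loadings $U$ and factors $DGx_t'$. The standardized factors are then $JGx_t'$, where $J$ is block diagonal with blocks $(I+N_{0,aa})^{-1/2}$. Their covariance matrices at lags zero and one are $J(I+N_0)J$ and $J(R+N_1)J$. By \eqref{eq:small}, $\|J-I\|\lesssim c_1$ and $\|N_1\|\lesssim c_1\Delta$. For small $c_1$, Assumption \ref{a2} holds, the gap is at least $\Delta$, and the off-diagonal blocks have norm at most $2c_1\gamma\le\eta$. Thus one observed law arises from two models in $\mathcal{P}$, with loadings $U$ and $U'$.
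\end{proof}

The next lemma shows that the second term of \eqref{eq:thm1} is necessary, starting from any pair of loading spaces.

\begin{lem}\label{lem:rot}
Let $\omega_j$ and $\kappa$ be computed from $U$. Then $c'\omega_j(\lambda\wedge\kappa)/\lambda_j$ is unattainable, for a constant $c'=c'(r)>0$.
\end{lem}

\begin{proof}
Choose bases of the two spaces so that $U_j^\top U_i$ is rectangular diagonal, with nonnegative and nonincreasing entries. The columns of $(I-\Pi_j)U_i$ are then orthogonal, and the last has norm $\omega_j$. In $\mathbb{R}^r$, let $e_0$ be the first coordinate vector of level $j$. Let $e_1$ and $e_2$ be the first and last coordinate vectors of level $i$. Then $\|U(e_0-e_1)\|^2=2s_*^2$. Set
\[
R=\diag(4\Delta I_{r_1},0)+\Delta(e_1e_2^\top+e_2e_1^\top)\mathbf{1}\{r_i\ge2\}.
\]
We have $\|R\|\le5\Delta$, $\gap(R)\ge3\Delta$, and $R_{jj}=\rho I$ with $\rho\in\{0,4\Delta\}$. The matrix $(\rho I-R_{ii})^{-1}$ has norm at most $1/(3\Delta)$. Its $(r_i,1)$ entry has absolute value $1/(15\Delta)$ if $r_i\ge2$, and $1/(4\Delta)$ if $r_i=1$.

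For a small constant $c>0$, put $h=c\Delta(\lambda\wedge\kappa)/\lb$ and
\[
N=\begin{cases}
h(e_0e_1^\top+e_1e_0^\top),&\gamma\lb\ge\tau/s_*^2,\\
-h\lb\,D^{-1}(e_0-e_1)(e_0-e_1)^\top D^{-1},&\gamma\lb<\tau/s_*^2.
\end{cases}
\]
In both cases $\|N\|\le2h\lb/\lambda\le2c\Delta$, and the only nonzero entry of $N_{ij}$ is $h$, in position $(1,1)$. Lemma \ref{lem:inv} applies to $R+N$, whose gap is at least $2\Delta$. It gives $Q$ with $\|Q\|\le h/\Delta\le c\lambda/\lb$. Define the orthogonal matrix
\[
G=\begin{pmatrix}I&-Q^\top\\Q&I\end{pmatrix}\diag\{(I+Q^\top Q)^{-1/2},(I+QQ^\top)^{-1/2}\}.
\]
Because $R+N$ is symmetric, $R'=G^\top(R+N)G$ is block diagonal.

We check the hypotheses of Lemma \ref{lem:two}. The diagonal blocks of $G-I$ have norm at most $\|Q\|^2$, and the off-diagonal blocks have norm at most $\|Q\|$. Conjugation by $D$ multiplies the latter by at most $\lb/\lambda$. Hence $\|G-I\|\vee\|DGD^{-1}-I\|\le2c$, and
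\[
\|R'-R\|\le\|N\|+2\|G-I\|\|R\|\le22c\Delta.
\]
Here $N_0=0$ and $N_1=N$. In the first case, $\|N\|=h\le2c\gamma$. In the second, $N$ has rank one and $\|UDNDU^\top\|=2h\lb s_*^2\le4c\tau$. So Lemma \ref{lem:two} applies for small $c$.

Finally, the $(i,j)$ block of $(R+N)G=GR'$ reads
\[
(\rho I-R_{ii})G_{ij}=N_{ij}+\{N_{ij}(G_{jj}-I)+N_{ii}G_{ij}-G_{ij}(R_{jj}'-\rho I)\}.
\]
The term in braces has norm at most $26ch$. For $c\le1/260$, the $(r_i,1)$ entry of $G_{ij}$ therefore has absolute value at least $h/(15\Delta)-26ch/(3\Delta)\ge h/(30\Delta)$. By the orthogonality of the columns of $(I-\Pi_j)U_i$,
\[
\sqrt{\frac{\lambda_i}{\lambda_j}}\,\|(I-\Pi_j)U_iG_{ij}\|\ge\sqrt{\frac{\lambda_i}{\lambda_j}}\,\frac{\omega_jh}{30\Delta}=\frac{c\,\omega_j(\lambda\wedge\kappa)}{30\lambda_j}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm1}}

\begin{proof}
We show that the conclusion holds on $\mathcal{G}$ when $c_0$ is small. Put $\zeta_a=\sqrt{\tau/(s_*^2\lambda_a)}$ for $a=1,2$, and $\theta=\kappa/\lb=(\gamma+\zeta_1\zeta_2)/\Delta$. The hypothesis $\kappa\le c_0\lambda$ gives
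\begin{equation}\label{eq:sm}
\gamma\le c_0\Delta,\qquad\zeta_a^2\le c_0\Delta,\qquad\theta\le c_0.
\end{equation}
In particular $T\ge c_0^{-2}$, so Lemma \ref{lem:pca} applies, and $\|XX^\top-I\|\le1/2$.

\emph{The joint span.} Take $q=r$ in Lemma \ref{lem:pca}, so that $\widehat\Pi=\widehat V\widehat V^\top$. Since $\sigma_{r+1}(Y)\le\|E\|$, both $(I-\widehat\Pi)LX$ and $LX(I-\widehat\Pi^*)$ have norm at most $2\|E\|$. As $L=U\Sigma^{1/2}$ and $\sigma_{\min}(U)=s_*$, it follows that
\begin{equation}\label{eq:crude}
\|(I-\widehat\Pi)L\|\lesssim\sqrt\tau,\qquad\|X_j(I-\widehat\Pi^*)\|\lesssim\zeta_j.
\end{equation}
Now \eqref{eq:proj} yields
\begin{equation}\label{eq:fine}
\|(I-\widehat\Pi)L_j\|\lesssim\sqrt{P/T}+\sqrt\tau\,(\zeta_j+\gamma).
\end{equation}
Also $\|(I-\widehat\Pi)U\|\lesssim\sqrt{\tau/\lambda}\le\sqrt{c_0}\,s_*$, so $\sigma_{\min}(\widehat V^\top U)\ge s_*/2$. Hence $M=\widehat V^\top L$ is invertible. The $a$-th row block of $M^{-1}=\Sigma^{-1/2}(\widehat V^\top U)^{-1}$ has norm $\lesssim\zeta_a/\sqrt\tau$.

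\emph{The regression matrix.} Let $W=M^{-1}\widehat V^\top Y'=X'+M^{-1}\widehat V^\top E'$ and $\Gamma(\ell)=WS_\ell W^\top$. By \eqref{g1}--\eqref{g3},
\[
\|\Gamma_{ab}(\ell)-R_{ab}(\ell)\|\lesssim T^{-1/2}(1+\zeta_a+\zeta_b)+\zeta_a\zeta_b\lesssim T^{-1/2}+\zeta_a\zeta_b.
\]
With Assumption \ref{a3} and \eqref{eq:sm}, this gives
\[
\|\Gamma(0)-I\|+\|\Gamma(1)-R(1)\|\lesssim c_0\Delta,\qquad\|\Gamma_{21}(0)\|+\|\Gamma_{21}(1)\|\lesssim\theta\Delta.
\]
Thus $\|\Gamma(0)^{-1}-I\|\lesssim c_0\Delta$. By block inversion, the off-diagonal blocks of $\Gamma(0)^{-1}$ have norm $\lesssim\theta\Delta$. Since $\|R(1)\|\le2$, the matrix $\Phi=\Gamma(1)\Gamma(0)^{-1}$ satisfies $\|\Phi-R(1)\|\lesssim c_0\Delta$. Therefore $\gap(\Phi)\ge\Delta/2$ and $\|\Phi_{12}\|\lesssim\Delta$. Moreover,
\[
\|\Phi_{21}\|=\big\|\Gamma_{21}(1)[\Gamma(0)^{-1}]_{11}+\Gamma_{22}(1)[\Gamma(0)^{-1}]_{21}\big\|\lesssim\theta\Delta.
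\]
Lemma \ref{lem:inv} applies and gives $Q_1$ with $\|Q_1\|\lesssim\theta$.

\emph{The two subspaces.} We have $\widehat\Gamma(\ell)=M\Gamma(\ell)M^\top$ and $\widehat\Phi=M\Phi M^{-1}$. So the algorithm is well defined, and $\mathcal{V}_1$ is spanned by $M\binom{I}{Q_1}$. Its orthogonal complement is spanned by $M^{-\top}\binom{-Q_1^\top}{I}$. Hence $\mathcal{V}_2$ is spanned by $M\Gamma(0)\binom{-Q_1^\top}{I}$, or equivalently by $M\binom{Q_2}{I}$, where
\[
Q_2=\{\Gamma_{12}(0)-\Gamma_{11}(0)Q_1^\top\}\{\Gamma_{22}(0)-\Gamma_{21}(0)Q_1^\top\}^{-1},\qquad\|Q_2\|\lesssim\theta.
\]
For both $j$, the estimator $\widehat U_j$ therefore has the same column space as
\[
Z_j=\widehat\Pi(L_j+L_iQ_j)=L_j+L_iQ_j-(I-\widehat\Pi)(L_j+L_iQ_j).
\]
Here $\|L_iQ_j\|\lesssim\theta\sqrt{\lambda_i}=\kappa/\sqrt{\lambda_j}\le c_0\sqrt{\lambda_j}$. By \eqref{eq:crude}, the last term has norm $\lesssim\sqrt\tau\le\sqrt{c_0\lambda_j}$. Thus $\sigma_{\min}(Z_j)\gtrsim\sqrt{\lambda_j}$.

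Using \eqref{eq:crude}, \eqref{eq:fine} and $\gamma\le\theta$, we obtain
\[
\|(I-\Pi_j)Z_j\|\lesssim\frac{\omega_j\kappa}{\sqrt{\lambda_j}}+\sqrt{P/T}+\sqrt\tau\,\zeta_j+\sqrt\tau\,\theta.
\]
Each of the last two terms is at most $s_*\kappa/\sqrt{\lambda_j}$, because $\tau/s_*^2\le\kappa$ and $\sqrt\tau\le s_*\sqrt{\lambda_i}$. Since $s_*\le\omega_j$, inequality \eqref{eq:dist} gives \eqref{eq:thm1}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm2}}

\begin{proof}[Proof of the upper bound]
Work on $\mathcal{G}$, fix $c_0$ from Theorem \ref{thm1}, and put $\beta_j=\nu/\Delta+\chi_j$. Since $d\le1$, the truncation at one in \eqref{eq:psi} can be ignored. The cases below depend only on the parameters of $\mathcal{P}$.

\emph{Case 1: $\beta_j>c_0\lambda/2$.} Use $\widehat U_j^{\rm pc}$. If $\lambda_j=\lambda$, then $\psi_j\ge c_0/2$ and there is nothing to prove. Otherwise $\lambda_i=\lambda$, and Lemma \ref{lem:pca} bounds the error by a constant times $\sqrt{P/(T\lambda_j)}+(\nu+\lambda)/\lambda_j$. This suffices because $\lambda\lesssim\lambda\wedge\beta_j$.

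\emph{Case 2: $\beta_j\le c_0\lambda/2$ and $r_i\ge2$.} Use $\widehat U_j$. Here $\kappa\le\beta_j$, and the bound follows from \eqref{eq:thm1}.

\emph{Case 3: $\beta_j\le c_0\lambda/2$ and $r_i=1$.} Put $s_0=\sqrt{\tau/(\lambda\Delta)}$ and $C_1=\sqrt{2/c_0}$, so that $\chi_j=\tau/\{\Delta(s\vee s_0)\}$. For any model with $s_*\ge C_1s_0$, we have $\kappa\le\nu/\Delta+\lambda/C_1^2\le c_0\lambda$. By \eqref{eq:omega},
\[
\omega_j\kappa\le\frac\nu\Delta+\frac{\sqrt2\,\tau}{s_*\Delta}\le\sqrt2\,\beta_j.
\]
So $\widehat U_j$ satisfies the required bound whenever $s_*\ge C_1s_0$. If $s\ge C_1s_0$, this covers all of $\mathcal{P}$.

If $s<C_1s_0$, then $\chi_j\ge C_1^{-1}\sqrt{\tau\lambda/\Delta}$. For a large constant $C_2$, use $\widehat U_j$ when $\sigma_r(Y)\ge C_2\sqrt{\tau/\Delta}$, and use $\widehat U_j^{\rm pc}$ otherwise. To justify this rule, take unit vectors $v_1,v_2$ with $\|U_1v_1+U_2v_2\|=\sqrt2s_*$. The vector $w=\Sigma^{-1/2}\binom{v_1}{v_2}$ satisfies $\|Lw\|=\sqrt2s_*$ and $\|w\|\ge(K\lambda)^{-1/2}$. Hence
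\[
\sigma_r(Y)\le\sigma_r(L)\|X\|+\|E\|\lesssim s_*\sqrt\lambda+\sqrt\tau.
\]
For large $C_2$, reaching the threshold therefore implies $s_*\ge C_1s_0$, which was treated above. Below the threshold, $r_j+1=r$ and $\tau\le\lambda$ give
\[
\sigma_{r_j+1}(Y)(\sqrt\lambda+\sqrt\tau)\lesssim\sqrt{\tau\lambda/\Delta}\lesssim\chi_j,
\]
and \eqref{eq:pc} gives the required bound.
\end{proof}

\begin{proof}[Proof of the lower bound]
The rate $\psi_j$ is at most the sum of
\[
1\wedge\sqrt{\frac P{T\lambda_j}},\qquad1\wedge\frac\tau{\lambda_j},\qquad1\wedge\frac{\gamma\lb}{\lambda_j},\qquad\frac{\lambda\wedge(\nu/\Delta)}{\lambda_j},\qquad\frac{\lambda\wedge\chi_j}{\lambda_j}.
\]
It suffices to show that a constant multiple of each term is unattainable. For the first four terms, let $U$ consist of the first $r$ columns of $I_P$, and let $u$ be the first column of $U_j$. Put $R^\circ=\diag(4\Delta I_{r_1},0)$. As in Lemma \ref{lem:two}, the Gaussian factors $Dx_t$, where $x_t$ has spectral density $I+2R^\circ\cos\vartheta$, satisfy Assumptions \ref{a2}, \ref{a3} and \ref{a5}.

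\emph{First term.} Fix any admissible law of the factors, and take i.i.d.\ $N(0,1/5)$ errors. The norm of a standard Gaussian $P\times T$ matrix has mean at most $\sqrt P+\sqrt T$ \citep{DS}, and variance at most one by the Gaussian Poincar\'e inequality. So $\E\|\mathcal{E}\|^2\le P\vee T\le\tau T$, and Assumption \ref{a4} holds.

Put $p=P-r\ge P/(r+1)$ and $h^2=\frac12\wedge\{p/(125KT\lambda_j)\}$. For $\xi\in\{-1,1\}^p$, replace $u$ by
\[
u_\xi=\sqrt{1-h^2}\,u+hp^{-1/2}\binom{0_r}{\xi}.
\]
If $\xi$ and $\xi'$ differ in $m$ places, then $u_\xi^\top u_{\xi'}=1-2h^2m/p\ge0$. The corresponding spaces are thus at distance at least $h\sqrt{2m/p}$. For $m=1$, even when the factors are revealed, ${\rm KL}\le10KT\lambda_jh^2/p\le2/25$, so ${\rm TV}\le1/5$.

Draw $\xi$ uniformly, and let $\widehat\xi$ index the space nearest to a given estimator. Each coordinate of $\widehat\xi$ is wrong with probability at least $2/5$. The number of wrong coordinates is at most $p$, so it is at least $p/5$ with probability at least $1/4$. On that event, the triangle inequality shows that the estimator has error at least $h/\sqrt{10}$.

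\emph{Second term.} Use the factors $Dx_t$. Replace $u$ by $\tilde u=\sqrt{1-h^2}\,u+hw$, where $w$ is a unit vector orthogonal to $U$ and $h=1\wedge\{\tau/(8\lambda_j)\}$. The $j$-th space moves by exactly $h$. The spectral density of the signal changes by a multiple of $uu^\top-\tilde u\tilde u^\top$ whose norm is at most $2\lambda_jh\le\tau/4$. By Lemma \ref{lem:hide}, $h/2$ is unattainable.

\emph{Third term.} Take $R=R'=R^\circ$ and $G=I+he_1e_0^\top$, with $e_0,e_1$ as in Lemma \ref{lem:rot} and $h=c(\gamma\wedge\sqrt{\lambda_j/\lambda_i})$. Since $\gamma\le2$, condition \eqref{eq:small} holds for small $c$, and $\|N_0\|+\|N_1\|\le6h\le c_1\gamma$. By Lemma \ref{lem:two}(a), the quantity $\frac14h\sqrt{\lambda_i/\lambda_j}=\frac c4\{1\wedge(\gamma\lb/\lambda_j)\}$ is unattainable.

\emph{Fourth term.} Apply Lemma \ref{lem:rot}. Here $s_*=\omega_j=1$ and $\kappa=\nu/\Delta$.

\emph{Fifth term.} Put $s_*=1\wedge(2s\vee s_0)$, where $s_0=\sqrt{\tau/(\lambda\Delta)}$. Let $U$ have unit columns that are mutually orthogonal, except that the first columns of $U_1$ and $U_2$ have inner product $1-s_*^2$. We apply Lemma \ref{lem:rot} to this $U$.

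If $r_i\ge2$, then $\omega_j=1$ and
\[
\lambda\wedge\kappa\ge\lambda\wedge\frac{\tau}{\Delta(2s\vee s_0)^2}=\lambda\wedge\frac{\chi_j}4.
\]
If $r_i=1$ and $s_0\le1$, then $s_*=2s\vee s_0$ and $\tau/(s_*^2\Delta)\le\lambda$. So $\omega_j(\lambda\wedge\kappa)\ge\tau/(s_*\Delta)\ge\chi_j/2$. If $r_i=1$ and $s_0>1$, then $s_*=\omega_j=1$ and $\kappa>\lambda$, so $\omega_j(\lambda\wedge\kappa)=\lambda$. In every case $\omega_j(\lambda\wedge\kappa)\ge(\lambda\wedge\chi_j)/4$, which completes the proof.
\end{proof}

\subsection*{Proof of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor1}]
Suppose that both rates are $O(T^{-1/2})$. The first term of \eqref{eq:psi} gives $\lambda_j\gtrsim P$, and the second gives $\lambda_1\asymp\lambda_2$. The third then gives $\nu/\Delta+\chi_j\lesssim\lambda T^{-1/2}$. In particular $\gamma/\Delta\lesssim T^{-1/2}$, so $\Delta\asymp1$ and $\eta\lesssim T^{-1/2}$.

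Conversely, under the stated conditions $\tau\le P\lesssim\lambda$, so $\tau\lesssim\chi_j$. Every term in the braces of \eqref{eq:psi} is then $O(T^{-1/2})$. For the last assertions, $\chi_j\lesssim\sqrt T$ if $r_i=1$, and $\chi_j\asymp s^{-2}$ if $r_i\ge2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Since $s\asymp1$, we have $\chi_j\lesssim\nu/\Delta$. In the first part $\nu\asymp P^{(1-\delta_0)/2}$, and in the second $\nu\asymp P^{1-\delta_2/2}$. Substitution in \eqref{eq:psi} gives the stated rates.
\end{proof}

\end{document}
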